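# Faster Propagation of the Soft Constraint of Equality, with Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver searching for similar assignments needs to know which values still allow a given number of pairs of variables to be equal. Hebrard, Marx, O'Sullivan and Razgon showed that the values having a range support for this constraint can be found in $\mathcal{O}(\min(\lambda^2,n^2)nm)$ steps, for $n$ variables, $\lambda$ values and total domain size $m$. We reduce this to $\mathcal{O}(m+\min(\lambda,n)^4)$. When the domains are intervals, we also enforce bounds consistency in $\mathcal{O}(n^{3.69})$ steps, using randomisation and fast matrix multiplication. Finally, we give reductions from clique detection. Under the combinatorial clique conjecture, they show that combinatorial algorithms cannot lower the exponent 4 for range or bounds consistency, nor the exponent 3 for satisfiability. In this conditional sense, propagating the constraint is harder than satisfying it.

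## 1. Introduction

Schedules that should vary little from week to week, and plans that should need little repair when the data change, can be modelled by rewarding pairs of equal variables. The constraint SoftAllEqual$_G^{min}$ puts a lower bound on the number of such pairs. During search, a solver must both check that this bound is attainable and remove the values that prevent it from being attained.

Hebrard, Marx, O'Sullivan, and Razgon (2011) proved that arc consistency on this constraint is NP-hard, whereas range consistency (RC) and bounds consistency (BC) are polynomial. Their positive result rests on a cubic dynamic program that maximises the number of equal pairs over interval domains. That optimisation problem is also a clique partitioning problem on interval graphs, for which Cardinal and Dumeunier (2008) derived a cubic algorithm from the work of Gijswijt, Jost, and Queyranne (2007).

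To filter the domains, Hebrard et al. run the dynamic program once for each variable and value. This takes $\mathcal{O}(\min(\lambda^2,n^2)nm)$ steps (their Theorem 5), which is of order $n^5$ when $\lambda=\Theta(n)$ and $m=\Theta(n^2)$. We know of no better published bound. For BC alone, a binary search on each bound gives $\mathcal{O}(n^4\log n)$. We prove the following results.

- All values with a range support can be found deterministically in $\mathcal{O}(m+\min(\lambda,n)^4)$ steps. This is never worse than the earlier bound, and it saves a factor $n$ in the case above.

- On interval domains, BC can be enforced by a randomised algorithm in $\mathcal{O}(n^{3.69})$ steps.

- For fixed $k$, detecting a $4k$-clique in a graph with $g$ vertices reduces to enforcing BC on $\mathcal{O}(g^{k+15})$ variables with interval domains. Detecting a $3k$-clique reduces in the same way to satisfiability. Under the combinatorial clique conjecture, both our first algorithm and the cubic dynamic program therefore have the best exponent among combinatorial algorithms.

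Section 2 fixes the notation and states the known results that we use. Sections 3 and 4 give the algorithms for RC and BC. Section 5 gives the reductions, and Section 6 lists what remains open.

## 2. Background

### 2.1 Supports and Consistency

**Definition 1** (SoftAllEqual$_G^{min}$)

$$\text{SoftAllEqual}_G^{min}(\{X_1,\dots,X_n\},N)\iff N\ge|\{\{i,j\}\mid X_i\ne X_j\}|.$$

Let $\mathcal X=\{X_1,\dots,X_n\}$. Like Hebrard et al., we assume that the union of the domains is $[1,\lambda]$, and we write $m$ for the sum of their sizes. The *range* of $X_i$ is $[l_i,r_i]=[\min(X_i),\max(X_i)]$. An *assignment* gives each variable an integer in its range. The *load* of a value is the number of variables taking it, and an *equality* is an unordered pair of variables taking the same value.

Let $opt$ be the maximum number of equalities, and let $opt(i,v)$ be this maximum subject to $X_i=v$. Put $K=\binom n2-\max(N)$. The value $v$ of $X_i$ has a *range support*, or is *supported*, if $opt(i,v)\ge K$. A value of $N$ is supported if it is at least $\binom n2-opt$, so $N$ is easy to filter once $opt$ is known. The constraint is RC if all values are supported, and BC if all bounds are supported.

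When the domains are intervals, a support uses only supported values of the domains. One round of filtering therefore enforces RC or BC. When the domains have holes, a bound may jump over a hole, and filtering must then be repeated. This applies equally to the procedure of Hebrard et al.

We first compress the values. Cut $[1,\lambda]$ just before every $l_i$ and just after every $r_i$, and contract each resulting segment to one *point*. Contraction destroys no equality. Conversely, an assignment to points can be lifted by choosing any one value in each segment. Hence $opt$ and every $opt(i,v)$ are preserved. In Sections 3 and 4 we thus work on the points $1,\dots,p$, where $p\le\min(\lambda,2n)$. The compression takes $\mathcal{O}(\min(n+\lambda,\,n\log n))$ steps.

### 2.2 Dynamic Programming

**Lemma 1 (Hebrard et al., 2011)** *Sort the points by non-increasing load in an optimal assignment. Then every variable takes the first point of its range in this order.*

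Indeed, moving a variable to another point of at least the same load gains an equality. We call such an order *optimal*, and we put two dummy points $0$ and $p+1$ at its front.

A *state* is a pair $(a,b)$ with $0\le a<b\le p+1$. Its *interior* is $[a+1,b-1]$, and a variable is *inside* the state if its range lies in the interior. For $a<c<b$, let $w(a,c,b)$ be the number of variables inside $(a,b)$ whose range contains $c$. This is the number inside $(a,b)$ minus the numbers inside $(a,c)$ and $(c,b)$. It is therefore available in constant time from a table of prefix sums of size $\mathcal{O}(p^2)$.

Let $In(a,b)$ be the maximum number of equalities among the variables inside $(a,b)$. The recurrence of Hebrard et al. is $In(a,a+1)=0$ and

$$In(a,b)=\max_{a<c<b}\left(\binom{w(a,c,b)}2+In(a,c)+In(c,b)\right).\tag{1}$$

It gives $opt=In(0,p+1)$ in $\mathcal{O}(p^3)$ steps.

### 2.3 Matrix Products and Cliques

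Let $\omega<2.372$ be the exponent of matrix multiplication (Duan, Wu, & Zhou, 2023). The *min-plus product* is defined by $(A\star B)_{xz}=\min_y(A_{xy}+B_{yz})$. The next result is due to Chi, Duan, Xie, and Zhang (2022) for $\mu=1$, and to Dürr (2023) in general.

**Lemma 2 (Monotone Min-Plus Product)** *Fix $\mu\ge1$. Let $A$ and $B$ be $t\times t$ integer matrices with polynomially bounded entries. Suppose that the entries of $B$ lie between $0$ and $\mathcal{O}(t^\mu)$ and that every row of $B$ is non-decreasing. Then a randomised algorithm computes $A\star B$ in $\tilde{\mathcal{O}}(t^{(2+\mu+\omega)/2})$ steps.*

When $3$ divides $\ell$, an $\ell$-clique in a graph with $g$ vertices can be detected in $g^{\omega\ell/3+o(1)}$ steps (Nešetřil & Poljak, 1985). The *combinatorial clique conjecture* states that no combinatorial algorithm detects $\ell$-cliques in $\mathcal{O}(g^{\ell-\varepsilon})$ steps, for any fixed $\ell\ge3$ and $\varepsilon>0$ (see Abboud, Backurs, & Vassilevska Williams, 2015). As usual, "combinatorial" is an informal term that excludes methods such as fast matrix multiplication. The conjecture is used only in Corollary 1.

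## 3. The Complexity of Range Consistency

We complement $In$ with a table for the variables that are not inside a state. The idea is that of the inside–outside method (Baker, 1979), which also underlies propagators for grammar constraints (Quimper & Walsh, 2006; Sellmann, 2006).

**Definition 2 (Outside Value)** *$Out(a,b)$ is the maximum number of equalities among the variables not inside $(a,b)$, when none of them may take a point of its interior. For $a<c<b$, let*

$$T(a,c,b)=Out(a,b)+\binom{w(a,c,b)}2+In(a,c)+In(c,b).$$

Given an order on the points, the *triple* of $c$ is $(a,c,b)$, where $a$ and $b$ are the nearest points to the left and to the right of $c$ that precede $c$ in the order.

**Lemma 3** *For all $a<c<b$ we have $T(a,c,b)\le opt$. Equality holds for the triple of every point in an optimal order.*

**Proof.** The four terms of $T$ concern four sets of variables that partition $\mathcal X$ and use disjoint sets of points. Hence some assignment has $T(a,c,b)$ equalities.

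Now let $(a,c,b)$ be a triple of an optimal order. Both $a$ and $b$ precede the whole interior, and $c$ is the first point of the interior. A variable that is not inside $(a,b)$, but whose range meets the interior, has $a$ or $b$ in its range. By Lemma 1 it avoids the interior. The variables counted by $w(a,c,b)$ take $c$, and the remaining variables are inside $(a,c)$ or $(c,b)$. Therefore $opt\le T(a,c,b)$. □

**Lemma 4** *We have $Out(0,p+1)=0$. For any other state, $Out(a,b)$ is the maximum of the quantities*

$$\begin{aligned}
&Out(a',b)+\binom{w(a',a,b)}2+In(a',a)&&(0\le a'<a),\\
&Out(a,b')+\binom{w(a,b,b')}2+In(b,b')&&(b<b'\le p+1).
\end{aligned}\tag{2}$$

**Proof.** As in Lemma 3, each quantity is attained by an assignment allowed in Definition 2.

For the converse, delete the interior of $(a,b)$ and the variables inside it. The remaining ranges are intervals of the remaining points, and this instance has optimum $Out(a,b)$. Take an optimal order for it. By symmetry, suppose that $b$ comes after $a$. Then $b$ is not a dummy point, and its triple is $(a,b,b')$ for some $b'$. The second paragraph of the previous proof shows that the number of equalities is at most the quantity in (2) for this $b'$. □

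Fixing $X_i$ to $v$ amounts to adding a variable with range $\{v\}$ and then deleting $X_i$. The addition does not depend on $i$, and the deletion affects only one term of a suitable triple. This lets us treat all variables together.

**Theorem 1** *All values having a range support for SoftAllEqual$_G^{min}$ can be found in $\mathcal{O}(m+\min(\lambda,n)^4)$ steps. In particular, on interval domains RC can be enforced within this bound.*

**Proof.** *Correctness.* Fix a point $v$. Let $\mathcal X^v$ be $\mathcal X$ with one extra variable of range $\{v\}$, and let $T^v$ and $w^v$ be its tables. For $v\in[l_i,r_i]$, the optimum of $\mathcal X^v\setminus\{X_i\}$ is $opt(i,v)$. We claim that

$$opt(i,v)=\max_{a<l_i\le c\le r_i<b}\big(T^v(a,c,b)-w^v(a,c,b)+1\big).\tag{3}$$

For the triples in (3), the variable $X_i$ is inside $(a,b)$ and has $c$ in its range. Deleting it lowers $w^v(a,c,b)$ by one and leaves the other three terms of $T^v$ unchanged. Since $\binom{w-1}2=\binom w2-w+1$, the expression in (3) is $T(a,c,b)$ for the instance $\mathcal X^v\setminus\{X_i\}$. In an optimal order for that instance, the first point of $[l_i,r_i]$ has a triple of this kind. The claim follows from Lemma 3.

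*Complexity.* For each $v$ we perform three steps, each in time $\mathcal{O}(p^3)$.

1. Compute $In$ and $Out$ for $\mathcal X^v$, using (1) by increasing width $b-a$ and (2) by decreasing width.
2. For each $c$ and all $l\le c\le r$, maximise the expression in (3) over $a<l$ and $b>r$, using two-dimensional prefix maxima.
3. For each $l\le r$, maximise the result over $c\in[l,r]$.

This takes $\mathcal{O}(p^4)$ steps in total. Each of the $m$ values is then tested by one table look-up. □

## 4. The Complexity of Bounds Consistency

We now compute the least supported point of every variable. The greatest is found symmetrically. Unless stated otherwise, all tables refer to $\mathcal X$.

**Definition 3 (Overhang)** *The variable $X_i$ overhangs $(a,b)$ if $a<l_i<b\le r_i$. We then say that $r_i$ is live at $(a,b)$, and we write $E(a,b,r_i)$ for the decrease of $Out(a,b)$ caused by deleting $X_i$.*

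**Lemma 5** *$E(a,b,r)$ is well defined, lies in $[0,n]$, and is non-decreasing over the live values of $r$.*

**Proof.** Adding a variable to an assignment creates between $0$ and $n-1$ equalities, which gives the bounds. Suppose that $X_i$ and $X_j$ overhang $(a,b)$ and that $r_i\le r_j$. Outside the interior, their available points are $[b,r_i]\subseteq[b,r_j]$. In any allowed assignment without $X_j$, we may thus replace $X_i$ by $X_j$. So deleting $X_i$ costs no more than deleting $X_j$. If $r_i=r_j$, the two costs are equal. □

**Lemma 6** *Given $E$ at all live entries, the least supported points of all variables can be found in $\mathcal{O}(n^3\log n)$ steps.*

**Proof.** Let $v\in[l_i,r_i]$ and $a<l_i\le v<b$. In the instance where $X_i$ is fixed to $v$, the value of $T$ at $(a,v,b)$ is

$$\begin{cases}T(a,v,b)&\text{if }r_i<b,\\ T(a,v,b)+w(a,v,b)-E(a,b,r_i)&\text{if }r_i\ge b.\end{cases}\tag{4}$$

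If this is at least $K$, then $v$ is supported by Lemma 3.

Conversely, let $v$ be the least supported point of $X_i$. Take an optimal assignment with $X_i$ fixed to $v$, and let $(a,v,b)$ be the triple of $v$ in its optimal order. If $a\ge l_i$, then moving $X_i$ to $a$ gains an equality, because the load of $a$ is at least that of $v$. This would make $a<v$ supported. Hence $a<l_i$, and (4) equals $opt(i,v)\ge K$.

It therefore suffices to find, for each $i$ and each state with $a<l_i<b$, the least $v\in[l_i,\min(r_i,b-1)]$ for which (4) reaches $K$. For each state, store the arrays $T(a,\cdot,b)$ and $T(a,\cdot,b)+w(a,\cdot,b)$ in balanced trees with subtree maxima. Each of the $\mathcal{O}(np^2)$ searches then takes $\mathcal{O}(\log n)$ steps. □

It remains to compute $E$, and Lemma 5 allows us to do so with monotone products. Structured min-plus products were used to accelerate other dynamic programs on intervals by Bringmann, Grandoni, Saha, and Vassilevska Williams (2016), following Valiant (1975). Here the monotone dimension indexes the variable being deleted.

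**Theorem 2** *On interval domains, BC on SoftAllEqual$_G^{min}$ can be enforced, with high probability, by a randomised algorithm in $\mathcal{O}(n^{(5+\omega)/2+\varepsilon})$ steps for every fixed $\varepsilon>0$. In particular, $\mathcal{O}(n^{3.69})$ steps suffice.*

**Proof.** *Recurrence.* Let $\rho^-(a',a,b)$ and $\rho^+(a,b,b')$ be $Out(a,b)$ minus the first and the second quantity in (2), respectively. For $r$ live at $(a,b)$, we claim that $E(a,b,r)$ is the minimum of

$$\begin{aligned}
\text{(i)}\quad&\rho^-(a',a,b)+E(a',b,r)&&(a'<a),\\
\text{(ii)}\quad&\rho^+(a,b,b')+E(a,b',r)&&(b<b'\le r),\\
\text{(iii)}\quad&\rho^+(a,b,b')+w(a,b,b')-1&&(b'>r).
\end{aligned}$$

To see this, apply Lemma 4 after deleting an overhanging variable $X_i$ with $r_i=r$. This variable is inside neither $(a',a)$ nor $(b,b')$, so the terms $In$ do not change. In cases (i) and (ii), it overhangs the wider state and is not counted by $w$. In case (iii), it is inside the wider state and is counted by $w$. This proves the claim, and shows that live entries depend only on live entries.

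We process the states by decreasing width. Once the live entries of a state are known, we overwrite its other entries so that the whole row $E(a,b,\cdot)$ is non-decreasing and lies in $[0,n]$. Lemma 5 makes this possible. The terms (iii) are handled by suffix minima over $b'$, in $\mathcal{O}(n^3)$ steps overall.

*Batches.* Pad the set of indices to a power of two, giving non-existent transitions a prohibitively large cost. Call the two halves of a dyadic interval of length $2s$ *siblings of size $s$*. Any two distinct indices are separated by exactly one pair of siblings.

For each $b$ and each pair of siblings $J<J'$, the terms (i) with $a'\in J$ and $a\in J'$ form a *batch*. For each $a$ and each pair of siblings $J<J'$, the terms (ii) with $b\in J$ and $b'\in J'$ also form a batch. There are $\mathcal{O}(n^2/s)$ batches of size $s$. Every state read by a batch is wider than every state it updates. We can therefore run the batch as soon as the last state it reads is finished.

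A batch of type (i) consists of $\mathcal{O}(n/s)$ min-plus products of order $s$, one for each run of $s$ values of $r$. The first factor contains values of $\rho^-$, and the second contains parts of rows of $E$.

In a batch of type (ii), only the pairs $(b',r)$ with $b'\in J'$ and $r\ge b'$ may be used. We partition these pairs into squares.

- The pairs with $r$ beyond $J'$ form $\mathcal{O}(n/s)$ squares of side $s$.
- The pairs with $b'<r$ and $r\in J'$ form one square for each pair of siblings within $J'$. This gives $s/(2t)$ squares of side $t$, for $t=1,2,4,\dots,s/2$.
- The pairs with $r=b'$ form $s$ squares of side $1$.

A square of side $t$ requires $s/t$ products of order $t$ to cover all $b\in J$. In every product, the second factor has non-decreasing rows with entries in $[0,n]$.

*Complexity.* With $s$ ranging over powers of two, the total number of products of order $t$ is

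$$\mathcal{O}\Big(\frac{n^2}{t}\cdot\frac nt+\sum_{s\ge t}\frac{n^2}{s}\cdot\frac{s^2}{t^2}\Big)=\mathcal{O}\Big(\frac{n^3}{t^2}\Big).$$

For $t\le\sqrt n$ we multiply directly, at a total cost of $\mathcal{O}(n^3t)=\mathcal{O}(n^{3.5})$.

For $t>\sqrt n$ we use Lemma 2, rounding $\mu=\max(1,\log_tn)\le2$ up to a fixed, sufficiently fine grid. Each product takes $\mathcal{O}(t^{1+\omega/2}n^{1/2+\varepsilon/2})$ steps. This includes any logarithmic number of repetitions needed to make all products correct with high probability. The total for this $t$ is

$$\mathcal{O}\big(n^{7/2+\varepsilon/2}\,t^{\omega/2-1}\big)=\mathcal{O}\big(n^{(5+\omega)/2+\varepsilon/2}\big).$$

There are $\mathcal{O}(\log n)$ orders $t$, and Lemma 6 completes the algorithm. □

## 5. Lower Bounds from Clique Detection

We now show that filtering can detect four mutually adjacent $k$-cliques, and that satisfiability can detect three. The plan of selecting $k$-cliques and comparing them through nested gadgets comes from the lower bound for parsing of Abboud et al. (2015). The work here is to realise it with unweighted intervals and a quadratic objective.

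**Theorem 3** *Fix $k\ge1$. Given a graph $G$ with $g$ vertices, one can build in $\mathcal{O}(g^{k+15})$ steps two instances of SoftAllEqual$_G^{min}$, each with $\lambda\le n=\mathcal{O}(g^{k+15})$ and with interval domains given by their bounds, such that:*

1. *$G$ has a $4k$-clique if and only if, in the first instance, the lower bound of at least one of a designated set of variables is supported;*
2. *$G$ has a $3k$-clique if and only if the second instance is satisfiable.*

We describe the first instance, establish two lemmas about it, and then prove the theorem. We assume that $g$ is large, and hidden constants may depend on $k$.

### 5.1 The Construction

Put $R=g^k$ and $P=g^{13}R$. We identify the numbers $0,\dots,R-1$ with the $k$-tuples of vertices of $G$.

*Values.* A *page* is a run of $R$ consecutive values, called its *cells* and numbered $0,\dots,R-1$. A *track* consists of a single value (the *left sink*), a sequence of pages, and another single value (the *right sink*). We lay out five tracks from left to right. The pages of a track are, in order: a *first page*, two *digit pages* for each $t=0,\dots,\lfloor\log_2(2P)\rfloor$, the pages listed below, and a *last page*.

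| Track | Pages |
|---|---|
| 1 | $L_{15},\ L_{14},\ L_{13}$ |
| 2 | $\tau,\ L_{23}$ |
| 3 | $L'_{23},\ L'_{13},\ L_{34}$ |
| 4 | $L'_{34},\ L'_{14},\ \gamma,\ L_{45}$ |
| 5 | $L'_{45},\ \alpha,\ L'_{15}$ |

Here $\tau$, $\gamma$ and $\alpha$ are single pages. Each $L_e$ is a run of $g$ pages indexed by the vertices $g,\dots,1$, and $L'_e$ is a run indexed by $1,\dots,g$. The pages of index $z$ in $L_e$ and $L'_e$ form the *pair* $(e,z)$. There are $\mathcal{O}(g)$ pages in all.

*Heavy variables.* Each sink has *weight* $P$. First pages, last pages and $\tau$ have weight $2P$. The two digit pages for $t$ have weights $2P$ and $2P+2^t\le4P$. The weights $5P,6P,7P,\dots$ are then given in turn to the pairs with $e=23,13,34,14,45$, to $\gamma$, to $\alpha$, and to the pairs with $e=15$. For each $e$ we proceed by increasing $z$, and both pages of a pair receive the same weight. All weights are $\mathcal{O}(gP)$, and the table shows the following.

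- **(W1)** Every page or sink strictly between the pages of a pair is lighter than them by at least $P$.
- **(W2)** From $\tau$ up to but excluding $\alpha$, every page or sink other than $\gamma$ is lighter than $\gamma$ by at least $P$. The page $\alpha$ is heavier than $\gamma$ by $P$.

A page or sink of weight $W$ is the domain of $W$ *heavy* variables.

*Light variables.* All other variables are *light*. They are of five kinds.

1. **Windows.** Let $1\le q<R$. For any two consecutive pages of a track, $g^6$ variables range from cell $q$ of the left page to cell $q-1$ of the right page. In each track, a further $g^6$ range from the left sink to cell $q-1$ of the first page, and $g^6$ from cell $q$ of the last page to the right sink.

2. **Links.** For each pair, one variable ranges over its two pages and everything between them.

3. **Marks.** A *marked* cell is the domain of one variable. In the left page of the pair $(e,z)$, cell $i$ is marked if tuple $i$ is a $k$-clique not containing $z$. In the right page, cell $i$ is marked if tuple $i$ is a $k$-clique whose vertices are all adjacent to $z$. In each track and for each $t$, cell $i$ is marked in exactly one of the two digit pages for $t$.

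4. **Queries.** For $0\le q<R$, the variable $Q_q$ ranges from cell $q$ of $\tau$ up to, but excluding, cell $q$ of $\alpha$. These are the designated variables.

5. **Correctors.** Each track has $g^3R$ left and $g^3R$ right correctors, each with a *threshold* $q\in[1,R]$. A left corrector ranges over the left sink and the cells numbered below $q$ in the first page. A right corrector ranges over the cells numbered $q$ or more in the last page, and the right sink. In each track, at most $g^3$ correctors share any threshold smaller than $R$.

The thresholds and the marks on the digit pages are chosen in Lemma 8. Whatever this choice, the number of light variables is $S=\mathcal{O}(g^7R)$, so $g^6S=\mathcal{O}(P)$. The number of heavy variables is $\mathcal{O}(g^2P)=\mathcal{O}(g^{k+15})$, and it exceeds the number of values.

### 5.2 Optimal Assignments

By Lemma 1, in an optimal assignment the heavy variables of a page all take the same cell, which we call the *top* of the page. Sinks also count as tops. A top has the weight of its page or sink, and all other values have weight $0$.

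A *configuration* is a choice of one top in each page. Its *score* is the maximum number of equalities when the heavy variables take these tops. It is *aligned* if, within each track, all pages have their top at the same cell number. We call this number the *index* of the track.

**Lemma 7 (Alignment)** *Every configuration of maximum score is aligned. This remains true if one query is fixed to its lower bound.*

**Proof.** Given a configuration, let $\Phi$ be the sum, over the light variables, of the largest weight in their domain. In an assignment, the *deficit* of a light variable is this largest weight minus the weight of the value it takes. The score equals a constant plus $\Phi+\Psi$, where $\Psi$ is the maximum, over assignments of the light variables, of the number of equalities among them minus their total deficit.

*Moving one top.* Move the top of a page to an adjacent cell. Call a light variable *sensitive* if its domain contains exactly one of the two cells. At most $2g^6$ windows and $\mathcal{O}(g^3)$ other light variables are sensitive.

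In an assignment attaining $\Psi$, exchange the two cells for all variables that are not sensitive, and give each sensitive variable a value of largest weight. No deficit increases, and at most $\mathcal{O}(g^6S)=\mathcal{O}(P)$ equalities among light variables are lost. So $\Psi$ decreases by at most $\mathcal{O}(P)$. The part of $\Phi$ due to variables other than windows decreases by at most $\mathcal{O}(g^3\cdot gP)$.

*The windows.* Let the pages of a track have weights $W_1,\dots,W_h$ and tops at cells $x_1,\dots,x_h$. Count windows without their multiplicity $g^6$. The top of each page lies in $R-1$ windows. Exactly $(x_j-x_{j+1})^+$ windows contain the tops of both pages $j$ and $j+1$. Exactly $x_1+(R-1-x_h)$ windows contain a sink and no other top. The windows of the track thus contribute to $\Phi$ a constant plus

$$g^6\Big(P(x_1-x_h)-\sum_{j<h}\min(W_j,W_{j+1})\,(x_j-x_{j+1})^+\Big).$$

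Since every $W_j\ge2P$, this is at most $-g^6P\delta$, where $\delta=\sum_{j<h}|x_j-x_{j+1}|$. It is zero when $\delta=0$.

If $\delta>0$, we can bring the tops of all pages of the track to cell $x_1$ by $\mathcal{O}(g\delta)$ single moves. The windows gain at least $g^6P\delta$ in $\Phi$, and all other terms together lose $\mathcal{O}(g^5P\delta)$. For large $g$ the score increases. The argument applies unchanged when one query is fixed. □

Consider an aligned configuration with indices $i_1,\dots,i_5$. A link is *satisfied* if at least one of its two pages has a marked top. Let $sat\le6g$ be the number of satisfied links.

The next lemma removes all unwanted dependence of the score on the indices. The correctors cancel it to within $2P$, and the digit pages cancel the remainder exactly.

**Lemma 8 (Calibration)** *The thresholds and the marks on the digit pages can be chosen so that, for a known integer $\kappa$, every aligned configuration has score*

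$$\kappa+i_2+sat.\tag{5}$$

**Proof.** *The loads.* In an aligned configuration, a window between two pages contains exactly one top. Any other window, and any corrector, contains a sink and at most one further top, which has weight $2P$. Together with (W1) and (W2), this shows that in every light domain, any weight below the largest is smaller by at least $P$. As $P>S$, every light variable takes a value of largest weight in any assignment attaining the score. In a track of index $i$, we obtain the following.

- The top of each page receives $g^6(R-1)$ windows. The left sink receives $g^6i$ and the right sink $g^6(R-1-i)$.
- A left corrector is at the sink if its threshold is at most $i$, and at the top of the first page otherwise.
- A right corrector is at the top of the last page if its threshold is at most $i$, and at the sink otherwise.
- A mark that is not at a top is alone on its cell.

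Moreover, $Q_q$ takes the top of $\gamma$ if $q\le i_5$, and the top of $\alpha$ otherwise.

The two tops available to a link have equal loads apart from their marks, and different links use different pages. Each link therefore adds a constant number of equalities, plus one if it is satisfied. Without the links, the load of each top depends only on the index of its own track, except for the top of $\gamma$, whose load depends only on $i_5$. Counting $\gamma$ with track 5, the score is a constant plus $sat+\sum_jf_j(i_j)$, where $f_j$ counts the equalities at the tops of track $j$ that involve no link.

*Coarse correction.* Start with all thresholds equal to $R$ and all digit marks on the lighter page. With this initial choice, define the targets $F_j(i)=f_j(0)$ for $j\ne2$, and $F_2(i)=f_2(0)+i$. For $i=1,\dots,R-1$ in turn, we arrange that

$$F_j(i)-2P\le f_j(i)\le F_j(i).\tag{6}$$

Suppose that (6) holds for $i-1$ and that no corrector has threshold $i$ yet. From index $i-1$ to index $i$, the load of each page's top changes by at most one. This changes $f_j$ by $\mathcal{O}(g^2P)$ in total. One sink gains $g^6$ variables and the other loses $g^6$. Both sink loads lie in $[P,P+S]$, so their net effect is $\mathcal{O}(g^6S)=\mathcal{O}(P)$. Hence $|f_j(i)-F_j(i)|=\mathcal{O}(g^2P)$.

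Changing a threshold from $R$ to $i$ leaves $f_j(0),\dots,f_j(i-1)$ unchanged. For a left corrector it lowers $f_j(i)$, and for a right corrector it raises $f_j(i)$. In both cases the change is $P\pm\mathcal{O}(S)$ in absolute value, and so lies between $P/2$ and $3P/2$. Thus $\mathcal{O}(g^2)\le g^3$ such changes achieve (6), and we never run out of correctors.

*Fine correction.* Moving the mark at cell $i$ from the lighter to the heavier digit page for $t$ raises $f_j(i)$ by exactly $2^t$. It affects no other index. We make these moves according to the binary expansion of $F_j(i)-f_j(i)\in[0,2P]$. Then $f_j=F_j$ for all $j$, which gives (5). □

### 5.3 The Reductions

**Proof of Theorem 3.** The calibration takes $\mathcal{O}(g^4R)$ steps, so the instance is built within the stated time.

*The links.* We claim that the $g$ links between two tracks are all satisfied if and only if the two indices together form a $2k$-clique. If they do, then every vertex $z$ is either absent from the left tuple or adjacent to all of the right tuple, so its link is satisfied.

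Conversely, suppose that all these links are satisfied. For $z$ in the left tuple, the left top is unmarked. Hence the right tuple is a $k$-clique whose vertices are all adjacent to $z$. For $z$ in the right tuple, the right top is unmarked, since $G$ has no loops. Hence the left tuple is a $k$-clique. This proves the claim.

*The first instance.* Let $y_\tau$ and $y_\gamma$ be the loads of the tops of $\tau$ and $\gamma$, not counting queries. They are the same in all aligned configurations. Choose the domain of $N$ so that

$$K=\kappa+6g+y_\tau-y_\gamma.$$

Fix $Q_q$ to its lower bound, which is cell $q$ of $\tau$. By Lemma 7 we need only consider aligned configurations, and the other variables are then placed as in the proof of Lemma 8. Relative to (5), the query gains $y_\tau$ equalities if $i_2=q$, and none otherwise. It loses $y_\gamma+i_5$ equalities if $i_5\ge q$, and at least $y_\gamma+P$ otherwise.

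If $i_2\ne q$ or $i_5<q$, the score is therefore at most $K+R-P<K$. In the remaining case it is exactly

$$K-(i_5-q)-(6g-sat).$$

So the lower bound of $Q_q$ is supported if and only if all links can be satisfied with $i_2=i_5=q$. The six values $13,14,34,15,23,45$ of $e$ then compare all six pairs among the tuples $i_1,i_3,i_4,q$. By the claim, this is possible exactly when tuple $q$ extends to a $4k$-clique.

*The second instance.* Keep only tracks 1, 3 and 4 and the pairs with $e=13,14,34$, and omit $\gamma$ and the queries. Lemmas 7 and 8 hold with the same proofs, the score now being $\kappa'+sat$ for a known $\kappa'$. With $K=\kappa'+3g$, the instance is satisfiable exactly when $G$ has a $3k$-clique. □

**Corollary 1** *Consider SoftAllEqual$_G^{min}$ on interval domains with $\lambda\le n$, and let $\varepsilon>0$.*

1. *Under the combinatorial clique conjecture, no combinatorial algorithm enforces BC or RC in $\mathcal{O}(n^{4-\varepsilon})$ steps, or decides satisfiability in $\mathcal{O}(n^{3-\varepsilon})$ steps.*
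2. *Any algorithm enforcing BC or RC in $\mathcal{O}(n^{4\omega/3-\varepsilon})$ steps would improve on the exponent $\omega\ell/3$ for $\ell$-clique detection, for some $\ell$ divisible by 3.*

**Proof.** We may assume that $\varepsilon$ is small, so that the $\mathcal{O}(n^2)$ cost of listing the domains is negligible. On interval domains, a bound survives BC or RC exactly when it is supported. An $\mathcal{O}(n^c)$ propagator thus detects $4k$-cliques in $\mathcal{O}(g^{c(k+15)})$ steps. If $c<4$, then $c(k+15)<4k$ for large $k$. If $c<4\omega/3$, then $c(k+15)<4k\omega/3$ for large $k$, and we take $k$ divisible by 3. The statement on satisfiability follows in the same way from the second instance. □

## 6. Conclusion

We have lowered the cost of finding all range supports of SoftAllEqual$_G^{min}$ to $\mathcal{O}(m+\min(\lambda,n)^4)$. On interval domains, BC can be enforced in $\mathcal{O}(n^{3.69})$ steps with randomisation and fast matrix multiplication. Under the combinatorial clique conjecture, the best exponents for combinatorial algorithms on interval domains are 3 for satisfiability and 4 for both BC and RC.

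For unrestricted algorithms our bounds do not meet. We reach the exponent $(5+\omega)/2$ for BC, whereas the reduction gives evidence only against exponents below $4\omega/3$. We also leave open whether the bound of Theorem 2 can be reached for RC.
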